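# Exponentially many perturbation conditions are needed for causal discovery in Perturb-seq when confounders modify the edges

Claude

*Autonomous unpublished manuscript*

## Abstract

A Perturb-seq screen with one condition per gene and a control identifies a linear causal network among $p$ log expression levels, provided that unmeasured confounders act additively. Hidden cell states, however, may also change the strength of regulation. Here, we determine what it costs to allow this. We keep the linear equations and the description of a perturbation as a constant shift, and we assume that every edge has a nonzero average weight. For $p\ge3$, the smallest prespecified design that identifies the directed acyclic graph (DAG) in every such model has exactly $2^{p-1}$ conditions, even if arbitrary gene combinations and doses are available. The number remains exponential when the causal order is known. For on/off guides, we also study the worst-case bias for one average direct effect. When the depth and the total absolute weight entering each gene have fixed bounds, we find the optimal bias as $p\to\infty$ for budgets between consecutive powers of $p$. When that total weight may exceed one and the depth is unrestricted, subexponential on/off designs asymptotically do no better in the worst case than reporting zero.

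## 1 Introduction

Pooled CRISPR screens with a single-cell readout measure the response of the transcriptome to thousands of knockdowns (Replogle et al., 2022). These responses are total effects. To obtain a causal gene network from them, one must separate direct from mediated regulation, although cells differ in many ways that the experiment does not record.

Recent work shows that a small design can achieve this. The ARGEN method of Park and Li (2026) combines a Poisson measurement model with linear structural equations and uses the guides as instruments. Its $p+1$ conditions identify both ancestors and parents, without faithfulness and in the presence of unmeasured confounders. Zhang and Li (2026) treat more general single-target interventions in a latent Gaussian model, and show that in the worst case every gene must be targeted. Chen, Pan and Shen (2026) allow nonparametric mechanisms when recorded proxies suffice to remove the confounding.

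However, the first two results require the confounders to leave the edge weights unchanged. Without this restriction, products of average effects no longer give average mediated effects (Glynn, 2012). Identification failures are also known for systems with random coefficients (Hoderlein, Holzmann and Meister, 2017; Masten, 2018). For hard interventions, which disconnect a gene from its parents, Varıcı et al. (2024) and Mazaheri, Zhang and Uhler (2026) study how many variables must be targeted together. These results do not determine how many conditions are needed when perturbations only shift expression.

In this paper, we answer that question in the model of Park and Li, with edge weights allowed to depend on the confounders. Their theorem on ancestors survives. For parents, the $p+1$ conditions must be replaced by exactly $2^{p-1}$ (Theorem 1). We know of no earlier exponential lower bound for this problem. We then quantify what smaller on/off designs can achieve for an average direct effect (Theorems 2 and 3 and Corollary 1).

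Several tools are borrowed. Signed measures that are invisible in finitely many projections are the ghosts of tomography (see Smith, Solmon and Wagner, 1977). Our identifying contrast is a form of Ryser's (1963) formula for the permanent. The polynomial problem in Section 4 is a weighted version of one from approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn, Linial and Samorodnitsky, 1996). Its unweighted case is classical, and we claim no novelty for it.

## 2 A statistical framework for Perturb-seq with hidden effect modification

### 2.1 Motivation: cell state and the strength of regulation

Park and Li name chromatin accessibility, cell cycle phase and hidden subtypes as sources of confounding. Each could alter a regulatory coefficient as well as a baseline. For example, a transcription factor may act only in cells where its binding site is accessible. This raises two questions.

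(a) How large must a screen be to identify the network despite such factors? (Section 3)

(b) How much bias is unavoidable in a smaller screen? (Section 4)

### 2.2 Designs, measurement model and structural equations

A *condition* is a dose vector $d\in\mathbb R^p$. A *design* $\mathcal D$ is a finite nonempty set of conditions chosen in advance. It is *on/off* if $\mathcal D\subseteq\{0,1\}^p$. We write $1_A$ for the condition that perturbs the genes in $A\subseteq[p]=\{1,\dots,p\}$.

We suppress observed covariates and fix the sequencing depth $\ell>0$. Given the log expression levels $Z^d$, the counts are independent with $Y_j\sim\mathrm{Poisson}(\ell e^{Z^d_j})$, and

$$
Z_j^d=\sum_i\theta_{ji}(U)\,Z_i^d+\tau_jd_j+W_j,\qquad j\in[p]. \tag{1}
$$

Here $U$ is unobserved, and $W_j$ collects the intercept, the additive effect of $U$ and the noise. Park and Li take $\Theta=(\theta_{ji})$ to be constant.

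A *model* consists of constants $\tau_j\neq0$ and a joint law for $(\Theta,W)$ that is the same in every condition. We require that $\Theta$ be bounded, that $W$ have moments of all orders, and that

$$
G=\{i\to j:\ \mathbb P(\theta_{ji}\ne0)>0\}
$$

be acyclic. The *depth* of $G$ is the largest number of edges on a directed path. The average direct effects are $\bar\Theta=\mathbb E\Theta$. With the total effect matrix $T=(I-\Theta)^{-1}$,

$$
Z^d=TW+T\operatorname{diag}(\tau)\,d. \tag{2}
$$

Two models are *equivalent* under $\mathcal D$ if they give the same law of $Y$ in each of its conditions. This is the same as giving the same laws of $Z^d$, because

$$
\mathbb E\prod_j(1-t_j)^{Y_j}=\mathbb E\exp\Big(-\ell\sum_jt_je^{Z_j^d}\Big),\qquad t\in(0,1)^p,
$$

and a Laplace transform on an open set determines the law. A design *identifies* a quantity in a class of models if equivalent members always agree on it.

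## 3 Identifiability of the Causal Network

We use the analogue of the non-degeneracy assumption of Park and Li. It allows distinct paths to cancel.

**Assumption 1 (Non-degenerate average effects).** For every edge $i\to j$ of $G$, $\bar\theta_{ji}\neq0$.

We first record what can be learned. For a directed path $P$, let $\omega(P)$ be the product of its edge weights and $n(P)$ its number of interior genes.

**Proposition 1 (Identifiability of ancestors and path sums).**

(a) Under Assumption 1, any design whose affine span is $\mathbb R^p$ identifies $\tau$ and the ancestors of every gene.

(b) Let $a\ne b$ and $k\ge1$. The conditions $1_A$ with $b\notin A$ and $|A\setminus\{a\}|<k$ identify

$$
\mathbb E\sum_{P:\,a\leadsto b}q(n(P))\,\omega(P)
$$

for every polynomial $q$ of degree less than $k$.

Part (b) uses interaction contrasts of products of log expression levels. Means cannot supply this information, since they are affine in $d$. Taking $q(0)=1$ and $q=0$ at all other possible values of $n(P)$ isolates $\bar\theta_{ba}$, at the price of many conditions. Our main result shows that this price cannot be avoided.

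**Theorem 1 (Number of conditions needed to identify the parents).** Consider all models satisfying Assumption 1, and allow arbitrary real doses.

(a) For $p\ge3$, the smallest design that identifies $G$ has exactly $2^{p-1}$ conditions. The half-factorial design $\{1_A:|A|\text{ even}\}$ attains this number and also identifies $\bar\Theta$.

(b) Suppose the depth is at most $L$, where $1\le L<p$. Whether or not a causal order is known, the smallest number $K^*$ of conditions that identifies $G$ satisfies

$$
\lfloor (p-1)/L\rfloor^{L}\le K^*\le(ep/L)^L .
$$

In particular, with a known order and unrestricted depth, at least $3^{\lfloor(p-1)/3\rfloor}$ conditions are needed.

**Remark 1 (Scope of the lower bounds).** The two models constructed in the proof have identical laws of $Z^d$, so neither more cells nor deeper sequencing can separate them. In both, all but an arbitrarily small fraction of the cells share one constant network. The obstruction is specific to shifts. If genes could be clamped, then clamping all genes except $j$ at $p$ affinely independent settings would reveal row $j$ of $\bar\Theta$, and $p^2$ conditions would suffice.

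**Remark 2 (Independent noise).** Our examples have bounded $W$, but they can be given independent structural noise $\epsilon\sim\mathcal N(0,\sigma^2I)$. Choose $c$ with $\sigma^2TT^\top\preceq cI$ in both models. Include in $U$ a vector $\zeta$ with law $\mathcal N(0,cI-\sigma^2TT^\top)$ given $(\Theta,W)$. Replacing $W$ by $W+(I-\Theta)\zeta+\epsilon$ adds an independent $\mathcal N(0,cI)$ vector to $Z^d$, which preserves equivalence.

## 4 Unavoidable Bias in Smaller Screens

### 4.1 The trade-off between bias and design size

A failure of identification would matter little if the ambiguous effects were always tiny. To measure their size, let $\mathcal M(L,\rho)$ contain the models of depth at most $L$ with

$$
\max_j\sum_i|\theta_{ji}|\le\rho\quad\text{almost surely}.
$$

We call $\rho>0$ the *gain*. We take $2\le L<p$ and focus on the effect of gene $1$ on gene $p$. Define

$$
\mathcal B(\mathcal D)=\tfrac12\sup|\bar\theta_{p1}-\bar\theta'_{p1}|,
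$$

where the supremum is over equivalent pairs in $\mathcal M(L,\rho)$. At every sample size, every estimator has worst-case mean absolute error at least $\mathcal B(\mathcal D)$. If the laws of the data are known, the midpoint of the range of compatible values attains this error. Reporting zero has worst-case error $\rho$.

Put $m=L-1$. For $1\le k\le L$, define

$$
\mathcal E_k=\min_{\deg q<k}\ \max_{n\in\{0,\dots,m\}}\ \rho^{\,n+1}\big|\mathbf 1\{n=0\}-q(n)\big| . \tag{3}
$$

**Theorem 2 (Minimax bias of on/off designs).**

(a) The design $\mathcal D_k=\{1_A:p\notin A,\ |A\setminus\{1\}|<k\}$ has $2\sum_{i<k}\binom{p-2}{i}$ conditions, and $\mathcal B(\mathcal D_k)=\mathcal E_k$.

(b) Let $\mathcal D$ be any on/off design in which at most $K$ conditions perturb more than $k$ genes. With $w=\lfloor(p-2)/m\rfloor$ and $\gamma=\rho/(1+\rho)$,

$$
\mathcal B(\mathcal D)\ge\mathcal E_k-2\rho\,\Xi,\qquad
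\Xi=\max(1,\rho)^L\sqrt K\sum_{s=k}^{m}\binom ms\gamma^{-s-1}w^{-s/2}.
$$

Both statements also hold if Assumption 1 is imposed.

Taking $K=0$ shows that the screen of all combinations of at most $k$ genes has bias exactly $\mathcal E_k$. For the single-gene screen and $\rho\le1$, this is $\mathcal E_1=\rho^2/(1+\rho)$. It is attained by the rescaled total effect $\mathbb ET_{p1}/(1+\rho)$. In the worst case, the other $p-1$ knockdowns therefore add nothing.

### 4.2 Dependence on the gain

**Theorem 3 (Size of the minimax bias).**

(a) If $\rho<1$, then $\mathcal E_k\le\rho^{k+1}$. There are $c,C>0$, depending only on $\rho$, such that $\mathcal E_k\ge c\rho^{k+1}/\sqrt k$ whenever $m\ge Ck$.

(b) (Classical.) If $\rho=1$, then $\mathcal E_k\ge\frac12-(k-1)^2/m$.

(c) If $\rho>1$ is fixed, $m\to\infty$ and $k/m\to\kappa$, then

$$
\mathcal E_k\to\begin{cases}\rho,&\kappa<(\rho-1)/(\rho+1),\\[2pt] 0,&\kappa>(\rho-1)/(\rho+1).\end{cases}
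$$

**Corollary 1 (Optimal bias for a given budget).** Let $\mathcal B^*(K)$ be the smallest bias among on/off designs with at most $K$ conditions, and let $p\to\infty$.

(a) Fix $L$, $\rho$ and $k\le L$. If $K/p^{k-1}\to\infty$ and $K/p^k\to0$, then $\mathcal B^*(K)\to\mathcal E_k$.

(b) If $\rho=1$ and the depth is unrestricted, there is $c>0$ such that $\mathcal B^*(e^{cp^{1/4}})\ge1/3$ for large $p$.

(c) If $\rho>1$ and the depth is unrestricted, there is $c=c(\rho)>0$ such that $\mathcal B^*(e^{cp})\to\rho$.

At fixed depth, the optimal bias thus falls in steps as the budget passes successive powers of $p$. Between these steps, no pooling of many guides per cell improves asymptotically on $\mathcal D_k$.

## 5 Discussion

The two identification theorems of Park and Li respond very differently to hidden effect modification. Ancestors remain identifiable from the single-gene screen, while a guarantee for parents requires half of the full factorial. Additivity of the confounders is therefore worth an exponential factor in design size.

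Our positive results rely on constant guide effects $\tau_j$. To see that some such restriction is needed, let $\sigma=\pm1$ be a uniform hidden state, $0<\delta<1/3$ and $s_j=\frac12-d_j$. Set $Z_1=s_1$ and $Z_2=(1+\delta\sigma)Z_1+(1-\delta\sigma)s_2$, and compare

$$
Z_3=(1+\delta\sigma)Z_2+s_3,\qquad
Z_3'=\frac{1-2\delta\sigma-\delta^2}{1-\delta\sigma}Z_2+\frac{4\delta^2}{1-\delta\sigma}Z_1+s_3 .
$$

Expansion gives $Z_3'=Z_3-2\delta\sigma(s_1+s_2)$. In an on/off condition with $d_1\ne d_2$, the two systems coincide. If $d_1=d_2$, then $(Z_1,Z_2)$ does not involve $\sigma$, and changing the sign of $\sigma$ exchanges $Z_3$ and $Z_3'$. Even the full factorial cannot tell whether $1\to3$ is present in every cell or in none.

Several questions remain. Our bounds concern the worst case and designs fixed in advance, and sparse networks or adaptive designs may need fewer conditions. The exact growth rate with a known order is open, as is the optimal bias with graded doses. Finally, our upper bounds are population statements. We give no sampling rates for the higher moments that they use.

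## Supplementary Material

### S1 Proof of Proposition 1

(a) By (2), the means determine $\mathbb ET\operatorname{diag}(\tau)$. Since $T_{jj}=1$, they determine $\tau$ and $\mathbb ET$. The rest is the exclusive-path argument of Park and Li. If $\mathbb ET_{ji}\ne0$ and $i\ne j$, then $i$ is an ancestor of $j$. If the edge $i\to j$ is the only path from $i$ to $j$, then $\mathbb ET_{ji}=\bar\theta_{ji}\ne0$. Every edge on a longest path between two given genes has this property. Hence ancestry is the transitive closure of the off-diagonal support of $\mathbb ET$.

(b) Each $\tau_j$ needed below is obtained by comparing $1_{\{j\}}$ with the control. Let $S\subseteq[p]\setminus\{a,b\}$ with $|S|<k$. For $d$ supported on $S\cup\{a\}$, the product $\prod_{j\in S\cup\{b\}}Z_j^d$ is a polynomial of degree at most $|S|+1$ in $|S|+1$ doses. Differencing once in each dose extracts the coefficient of their product:

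$$
\sum_{A\subseteq S\cup\{a\}}(-1)^{|S|+1-|A|}\,\mathbb E\prod_{j\in S\cup\{b\}}Z_j^{1_A}
=\Big(\prod_{i\in S\cup\{a\}}\tau_i\Big)\,\mathbb E\operatorname{per}T_{S\cup\{b\},\,S\cup\{a\}} .
$$

The permanent sums $\prod_iT_{\beta(i),i}$ over bijections $\beta:S\cup\{a\}\to S\cup\{b\}$. Each bijection consists of a sequence from $a$ to $b$ and of cycles in $S$. By acyclicity, a cycle contributes zero unless it is a fixed point, which contributes one. The permanent is therefore $\sum_{C\subseteq S}\Omega_C$, where $\Omega_C$ is the total weight of the paths from $a$ to $b$ that visit all of $C$.

Möbius inversion identifies $\mathbb E\Omega_C$ for $|C|<k$. Finally, $\sum_{|C|=s}\Omega_C=\sum_P\binom{n(P)}s\omega(P)$, and the polynomials $\binom ns$ with $s<k$ span all polynomials of degree less than $k$. ∎

### S2 Proof of Theorem 1

In all lower bounds we take $\tau_j=-1$ and describe a cell by $N=T-I$ and $v=-TW$. Then

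$$
-Z^d=d+v+Nd,\qquad \Theta=N-N^2+N^3-\cdots. \tag{4}
$$

If $N$ is supported on a transitively closed DAG, so is $\Theta$. Every compactly supported law on such pairs $(N,v)$ defines a model.

A *ghost* for $\mathcal D$ is a finite, compactly supported signed measure $\Gamma$ on these pairs whose image under $(N,v)\mapsto v+Nd$ is zero for every $d\in\mathcal D$. A ghost has total mass zero. If it is nonzero, its normalized positive and negative parts are equivalent models.

The next lemma turns a polynomial relation on the design into an undetectable edge. We use the conventions $d_0=1$ and $N_{j0}=v_j$.

**Lemma S1.** Let $r\ge1$, and let $H$ be a transitively closed DAG containing the path $a_1\to\cdots\to a_{r+1}$. For $i\in[r]$, let $O_i$ consist of some parents of $a_{i+1}$ that are not on this path, and possibly the index $0$. Suppose that

$$
\sum_\iota c_\iota\, d_{\iota_1}\cdots d_{\iota_r}=0\quad\text{for all }d\in\mathcal D, \tag{5}
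$$

where $\iota$ ranges over $\prod_i(\{a_i\}\cup O_i)$ and $c_{(a_1,\dots,a_r)}\neq0$. Then there are equivalent models satisfying Assumption 1 whose graphs are $H$ and $H$ without $a_1\to a_{r+1}$.

*Proof.* We vary only the coordinates $t_i=N_{a_{i+1},a_i}$ and $y_{ij}=N_{a_{i+1},j}$ for $j\in O_i$. All others are zero. The given path is the only route from $a_1$ to $a_{r+1}$ through these entries, so (4) gives

$$
\theta_{a_{r+1},a_1}=(-1)^{r-1}t_1\cdots t_r. \tag{6}
$$

For a large constant $M$, define

$$
\mathcal P(\partial)=\sum_\iota c_\iota\prod_{i=1}^r\frac{\partial}{\partial N_{a_{i+1},\iota_i}},\qquad
u=1-M\sum_it_i-\sum_{i,j}y_{ij}^2,\qquad
\Phi=u_+^{r+1}\prod_i\mathbf 1\{t_i\ge0\}.
$$

Let $\Gamma=\mathcal P(\partial)\Phi$, in the sense of distributions. The function $\Phi$ has compact support, $u_+^{r+1}$ is $C^r$, and no term of $\mathcal P(\partial)$ differentiates a variable twice. By the Leibniz rule, $\Gamma$ is a finite signed measure. It consists of a density on $\{t_1,\dots,t_r>0\}$ and of measures on the faces $\{t_i=0\}$.

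For smooth $g:\mathbb R^p\to\mathbb R$ and $d\in\mathcal D$, the chain rule and (5) give

$$
\mathcal P(\partial)\,g(v+Nd)=\Big(\sum_\iota c_\iota d_{\iota_1}\cdots d_{\iota_r}\Big)(\partial_{a_2}\cdots\partial_{a_{r+1}}g)(v+Nd)=0 .
$$

Integration by parts yields $\int g(v+Nd)\,d\Gamma=0$. Thus $\Gamma$ is a ghost.

Since $u$ is a sum of functions of single variables, the density of $\Gamma$ off the faces is $(r+1)!\,u_+\mathcal P(\nabla u)$. On its support $|y_{ij}|\le1$, so uniformly

$$
\mathcal P(\nabla u)=c_{(a_1,\dots,a_r)}(-M)^r+O(M^{r-1}).
$$

For large $M$, the density has one sign and is not identically zero. Changing the sign of $\Gamma$ if necessary, its negative part lies entirely on the faces. By (6), the edge $a_1\to a_{r+1}$ is absent almost surely in the negative model, and has nonzero mean in the positive model.

Finally, mix both models, in the same proportion, with one constant network whose graph is $H$ without this edge. Choose each of its weights to avoid zero and the at most two values that would make an average vanish. The mixtures are equivalent, have the stated graphs and satisfy Assumption 1. The proportion of the constant network can be arbitrarily close to one. ∎

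*Lower bound in (a).* If $|\mathcal D|<2^{p-1}$, the monomials $d^B=\prod_{j\in B}d_j$ with $B\subseteq[p-1]$ satisfy a nontrivial relation $\sum_Bc_Bd^B=0$ on $\mathcal D$. Choose $A=\{a_1,\dots,a_r\}$ of largest size with $c_A\neq0$. Since $\mathcal D$ is nonempty, $r\ge1$.

Set $a_{r+1}=p$ and $O_i=\{0\}\cup([p-1]\setminus A)$. Let $H$ be a complete DAG whose order ends with $a_1,\dots,a_{r+1}$. Encode each $B$ with $c_B\ne0$ by a tuple $\iota$, putting $\iota_i=a_i$ whenever $a_i\in B$. Fill the remaining $|A\setminus B|\ge|B\setminus A|$ positions with the elements of $B\setminus A$, once each, and then with zeros. We have $\prod_id_{\iota_i}=d^B$, and only $B=A$ yields $(a_1,\dots,a_r)$. Lemma S1 applies.

*Upper bound in (a).* For $p\ge3$, the even-weight vectors affinely span $\mathbb R^p$. Proposition 1(a) gives $\tau$ and a gene $j$ without descendants. Switching $d_j$ only translates coordinate $j$ of $Z^d$ by $\pm\tau_j$, so the laws under all $2^p$ on/off conditions are determined. Proposition 1(b) with $q(n)=\prod_{i=1}^{p-2}(1-n/i)$ gives $\bar\Theta$, whose support is $G$.

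*Proof of (b).* Take consecutive blocks $B_1,\dots,B_L\subseteq[p-1]$ of size $\lfloor(p-1)/L\rfloor$, followed by the block $\{p\}$. Let $H$ contain all edges from earlier to later blocks. It has depth $L$ and respects the order $1,\dots,p$.

If $|\mathcal D|<\lfloor(p-1)/L\rfloor^L$, the monomials $d_{\iota_1}\cdots d_{\iota_L}$ with $\iota_i\in B_i$ are dependent on $\mathcal D$. Choose $(a_1,\dots,a_L)$ with a nonzero coefficient, and apply Lemma S1 with $a_{L+1}=p$ and $O_i=B_i\setminus\{a_i\}$.

Conversely, the $\sum_{i\le L}\binom pi\le(ep/L)^L$ on/off conditions with at most $L$ targets suffice, by Proposition 1(b) with $q(n)=\prod_{i=1}^{L-1}(1-n/i)$. ∎

### S3 Proof of Theorem 2

#### S3.1 Upper bound

Start a walk at gene $p$. From $j$, move to $i$ with probability $|\theta_{ji}|/\rho$, and stop with the remaining probability. The chance of reaching gene $1$ is $\sum_{P:1\leadsto p}|\omega(P)|\rho^{-n(P)-1}$, so this sum is at most one. For an optimal $q$ in (3), it follows that in every cell

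$$
\Big|\theta_{p1}-\sum_Pq(n(P))\,\omega(P)\Big|\le\mathcal E_k .
$$

Proposition 1(b) gives $\mathcal B(\mathcal D_k)\le\mathcal E_k$. Equality will follow from part (b) with $K=0$.

#### S3.2 What the additive confounder can conceal

Take disjoint layers $B_0=\{1\},B_1,\dots,B_m,B_{m+1}=\{p\}$, with $w$ genes in each middle layer. Leave any other genes isolated. Position $(i,j)$ is *allowed* if $i$ is in a later layer than $j$. All matrices below are supported on allowed positions, so their networks have depth at most $L$. By (4), if $N$ has absolute row sums at most $\gamma$, then $\Theta$ has absolute row sums at most $\gamma/(1-\gamma)=\rho$.

A *pattern* $\beta$ with domain $A\subseteq[p]$ selects an allowed position $(\beta(j),j)$ for each $j\in A$. Write $N^\beta=\prod_{j\in A}N_{\beta(j),j}$, including the empty product. The *pattern moments* of a signed measure $Q$ on matrices are the numbers $\int N^\beta dQ$.

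For $\eta>0$, identify the point mass at $v=\eta x$, $x\in\mathbb Z^p$, with the Laurent monomial $z^x$. A finitely supported measure with $v\in\eta\mathbb Z^p$ is then a sum $\sum_NF_N(z)[N]$. Its $N$-marginal is obtained by setting $z=\mathbf 1$. A measure on matrices alone is regarded as having $v=0$. Define

$$
\Delta_A\Big(\sum_NF_N[N]\Big)=\sum_NF_N\prod_{j\in A}\big(z^{N_{\cdot j}/\eta}-1\big)
$$

for matrices with entries in $\eta\mathbb Z$. The image of the measure in condition $1_A$ is $\sum_{A'\subseteq A}\Delta_{A'}$.

For a pattern $\beta$ with domain $A$, and matrix units $E_{ij}$, put

$$
C_\beta=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\Big[\eta\sum_{j\in B}E_{\beta(j),j}\Big].
$$

Cancellation in the alternating sum gives

$$
\Delta_{A'}(C_\beta)=\mathbf 1\{A'=A\}\prod_{j\in A}(z_{\beta(j)}-1),\qquad
\int N^{\beta'}dC_\beta=\eta^{|A|}\,\mathbf 1\{\beta'=\beta\}. \tag{7}
$$

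In particular, the image of $C_\beta$ in an on/off condition $d$ is $d^A\prod_{j\in A}(z_{\beta(j)}-1)$.

**Lemma S2.** Let $Q$ be a finitely supported signed measure on rational matrices whose networks have gain at most $\rho$. If all pattern moments of $Q$ vanish, then $Q$ is the $N$-marginal of a finitely supported ghost for $\{0,1\}^p$ with rational $v$ and gain at most $\rho$.

*Proof.* Choose a rational $\eta\le\gamma/p$ such that all entries lie in $\eta\mathbb Z$. Telescoping over the allowed rows gives

$$
z^{N_{\cdot j}/\eta}-1=\sum_i(z_i-1)\,g^N_{ij}(z),\qquad g^N_{ij}(\mathbf 1)=N_{ij}/\eta,
$$

with Laurent polynomials $g_{ij}^N$. Multiplying these identities and integrating,

$$
\Delta_A(Q)=\sum_{\beta\text{ with domain }A}h_\beta(z)\prod_{j\in A}(z_{\beta(j)}-1),\qquad
h_\beta(\mathbf 1)=\eta^{-|A|}\!\int N^\beta dQ=0 .
$$

By (7), every $\Delta_A$ vanishes on $Q-\sum_\beta h_\beta C_\beta$. This measure is therefore a ghost, and its marginal is $Q$. The added matrices have row sums at most $p\eta\le\gamma$. ∎

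Write $\|\cdot\|$ for the total variation norm, that is, the total absolute mass.

**Lemma S3.** If $Q\ne0$ is the $N$-marginal of a finitely supported ghost for $\mathcal D$ with rational $v$ and gain at most $\rho$, then $\mathcal B(\mathcal D)\ge|\int\theta_{p1}\,dQ|/\|Q\|$.

*Proof.* Write the ghost as $\sum_NF_N[N]$ on a suitable lattice. Let $\Lambda_n(z)$ represent the uniform law on $\{0,\dots,n-1\}^p$. Then $\Gamma_n=\sum_N\Lambda_nF_N[N]$ is a ghost with marginal $Q$.

For fixed $x$, we have $\|\Lambda_n(z)(z^x-1)\|\to0$. Hence $\|\Gamma_n\|\to\sum_N|F_N(\mathbf 1)|=\|Q\|$. The normalized positive and negative parts of $\Gamma_n$ are equivalent models whose values of $\bar\theta_{p1}$ differ by $2\int\theta_{p1}\,dQ/\|\Gamma_n\|$. ∎

Mixing both models with a vanishing proportion of a generic constant layered network with small weights enforces Assumption 1. So Lemma S3 also holds under that assumption.

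#### S3.3 Lower bound

Linear programming duality applied to (3) gives $\nu_0,\dots,\nu_m$ with

$$
\nu_0=\mathcal E_k,\qquad\sum_n|\nu_n|\rho^{-n-1}\le1,\qquad\sum_n\nu_nq(n)=0\quad(\deg q<k). \tag{8}
$$

We may assume that $\rho$ is rational. Indeed, $\mathcal B$ is nondecreasing in $\rho$, $\Xi$ is continuous, and $\mathcal E_k(\rho')\ge(\rho'/\rho)^L\mathcal E_k(\rho)$ for $\rho'<\rho$.

*Step 1: a signed measure on paths.* For each $n$, choose $n$ middle layers uniformly, and a uniform gene in each. Consider the network consisting of the path from $1$ to $p$ through these genes, with weights $\rho\sigma_0,\dots,\rho\sigma_n$ for independent uniform signs. Let $N^{(n)}$ be its matrix $T-I$, and define

$$
Q=\sum_{n=0}^m\nu_n\rho^{-n-1}\,\mathbb E\big(\sigma_0\cdots\sigma_n\,[N^{(n)}]\big).
$$

Then $\|Q\|\le1$ and $\int\theta_{p1}\,dQ=\mathcal E_k$.

On a given path, a nonzero $N^\beta$ is a product of weights of segments with distinct starting points. It survives the sign average only if every edge is covered an odd number of times. One segment must then start at gene $1$. No other can start strictly inside it, since the earliest such segment would have its first edge covered exactly twice. Repeating this argument from its endpoint shows that the segments partition the path.

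The only possible nonzero pattern moments are thus those of chains $N_{c_1,1}N_{c_2,c_1}\cdots N_{p,c_s}$, where $s=0$ means $N_{p,1}$. The random path contains $c_1,\dots,c_s$ with probability $\binom ns\binom ms^{-1}w^{-s}$. The moment of this chain is therefore $\lambda_sw^{-s}$, where

$$
\lambda_s=\binom ms^{-1}\sum_n\nu_n\binom ns .
$$

By (8), $\lambda_s=0$ for $s<k$, and $|\lambda_s|\le\max(1,\rho)^L$ for all $s$.

*Step 2: the part that the design cannot see.* Fix $J=\{j_1<\dots<j_s\}\subseteq[m]$ with $s\ge k$, and let $\mathcal C=B_{j_1}\times\dots\times B_{j_s}$. For $c,c'\in\mathcal C$, let $\beta(c,c')$ be the pattern with monomial

$$
N_{c_1,1}\,N_{c_2,c_1'}\cdots N_{c_s,c'_{s-1}}\,N_{p,c_s'} .
$$

The chains through these layers are the cases $c=c'$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal C}$ onto the span of the vectors $(d_1d_{c_1'}\cdots d_{c_s'})_{c'}$, $d\in\mathcal D$. Only conditions with more than $k$ targets give nonzero vectors. Hence the Frobenius norm satisfies $\|\Pi\|_F^2=\operatorname{rank}\Pi\le K$. For a rational $\eta\le\gamma/p$, set

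$$
\Gamma_J=w^{-s}\eta^{-s-1}\sum_{c,c'}(I-\Pi)_{cc'}\,C_{\beta(c,c')} .
$$

The image of $C_{\beta(c,c')}$ in condition $d$ is $d_1d_{c_1'}\cdots d_{c_s'}\,(z_p-1)\prod_i(z_{c_i}-1)$. Summing over $c'$ shows that $\Gamma_J$ is a ghost for $\mathcal D$. By (7), its moment at $\beta(c,c')$ is $w^{-s}(I-\Pi)_{cc'}$, and its other pattern moments vanish.

*Step 3: the remaining part has small mass.* In the list $B_0,B_{j_1},\dots,B_{j_s},B_{m+1}$, let each gene $i\neq1$ independently choose a uniform sign $\sigma_i$ and a uniform gene $\pi(i)$ in the preceding layer. Set $N_{i,\pi(i)}=\gamma\sigma_i$, with all other entries zero. Write $\pi(c)=(\pi(c_2),\dots,\pi(c_s),\pi(p))$, which is uniform on $\mathcal C$. Define

$$
\psi=\gamma^{-s-1}\sum_c\Pi_{c,\pi(c)}\,\sigma_{c_1}\cdots\sigma_{c_s}\sigma_p,\qquad R_J=\mathbb E\big(\psi\,[N]\big).
$$

Each row of $N$ has at most one nonzero entry, so a pattern that repeats a row has moment zero. For any other pattern, the sign average forces its rows to be $c_1,\dots,c_s,p$ for some $c$, and its columns must lie in the preceding layers. Thus $R_J$ has moment $w^{-s}\Pi_{cc'}$ at $\beta(c,c')$, and no other nonzero pattern moments. Orthogonality of the sign products gives

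$$
\|R_J\|\le(\mathbb E\psi^2)^{1/2}=\gamma^{-s-1}w^{-s/2}\|\Pi\|_F\le\gamma^{-s-1}w^{-s/2}\sqrt K .
$$

*Step 4: conclusion.* Put $R=\sum_J\lambda_{|J|}R_J$ and $\Gamma=\sum_J\lambda_{|J|}\Gamma_J$, summing over $|J|\ge k$. Then $\|R\|\le\Xi$, and all pattern moments of $Q-R-\Gamma$ vanish. Apply Lemma S2 to this measure and add the ghost $\Gamma$ to the result. We obtain a ghost for $\mathcal D$ with marginal $Q-R$.

If $\mathcal E_k\le\rho\Xi$, the claim is trivial. Otherwise Lemma S3, together with $|\theta_{p1}|\le\rho$ and $\mathcal E_k\le\rho$, gives

$$
\mathcal B(\mathcal D)\ge\frac{\mathcal E_k-\rho\Xi}{1+\Xi}\ge\mathcal E_k-2\rho\Xi .\qquad∎
$$

### S4 Proofs of Theorem 3 and Corollary 1

For $0<\alpha<1$, the Blaschke factor $\varphi(z)=(z-\alpha)/(1-\alpha z)$ satisfies

$$
1-|\varphi(z)|^2=\frac{(1-\alpha^2)(1-|z|^2)}{|1-\alpha z|^2}. \tag{9}
$$

**Lemma S4.** For $\lambda>(1+\alpha)/(1-\alpha)$, there is $\chi=\chi(\alpha,\lambda)\in(0,1)$ with the following property. If $u_j=\alpha^jq(j)$ with $\deg q<k$, and $n\ge\lambda k$ is an integer, then $\sum_{j\ge n}u_j^2\le\chi^n\sum_{j\ge0}u_j^2$.

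*Proof.* We have $F(z)=\sum_{j\ge0}u_jz^j=g(z)/(1-\alpha z)^k$ with $\deg g<k$. The function $F/\varphi^k=g/(z-\alpha)^k$ is analytic for $|z|>\alpha$, including infinity, and has modulus $|F|$ on the unit circle. Its mean square on a larger circle is therefore at most $\sum_ju_j^2$. For $1<R<1/\alpha$, (9) and Parseval's identity give

$$
\sum_ju_j^2R^{2j}\le\varphi(R)^{2k}\sum_ju_j^2 .
$$

Since $\varphi(1)=1$ and $\varphi'(1)=(1+\alpha)/(1-\alpha)<\lambda$, we can choose $R$ with $\chi=\varphi(R)^{2/\lambda}R^{-2}<1$. ∎

*Proof of Theorem 3.* Let $q$ be optimal in (3), and put $\varepsilon=\mathcal E_k/\rho\le1$. Then $|1-q(0)|\le\varepsilon$, and $\rho^n|q(n)|\le\varepsilon$ for $1\le n\le m$. With $\nu$ from (8), put $f(z)=\sum_n\nu_n\rho^{-n-1}z^n$. This polynomial is bounded by one on the closed unit disc, vanishes to order at least $k$ at $\rho$, and has $f(0)=\varepsilon$.

(a) Take $\alpha=\rho$. The maximum principle for $f/\varphi^k$ gives $\varepsilon\le\rho^k$.

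For the lower bound, let $u_n=\rho^nq(n)$ have generating function $F$. The function $(F-u_0)/\varphi^k$ is analytic for $|z|>\rho$ and has modulus $\rho^k|u_0|$ at infinity. Hence $\rho^{2k}u_0^2\le\sum_{n\ge1}u_n^2$. Fix $\lambda$ as in Lemma S4. If $m\ge\lceil\lambda k\rceil$, that lemma applied to $(u_{j+1})_{j\ge0}$ bounds this sum by $\lceil\lambda k\rceil\varepsilon^2/(1-\chi)$. Thus $1\le\varepsilon+|u_0|\le C'\sqrt k\,\rho^{-k}\varepsilon$, with $C'$ depending only on $\rho$.

(b) This is the usual Markov inequality argument (see Nisan and Szegedy, 1994). Let $M=\max_{[0,m]}|q|$ and $t=2(k-1)^2/m$, where we may assume $t<1$. Markov's inequality gives $|q'|\le tM$ on $[0,m]$. Every point of this interval is within distance one of $\{1,\dots,m\}$, so $M\le\varepsilon+tM$. As $M\ge1-\varepsilon$, we obtain $\varepsilon\ge(1-t)/(2-t)\ge(1-t)/2$.

(c) Take $\alpha=1/\rho$. Below the threshold, Lemma S4 applies for large $m$ to $u_j=\rho^{m-j}q(m-j)$ with $n=m$. It gives

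$$
q(0)^2=u_m^2\le\frac{\chi^m}{1-\chi^m}\sum_{j<m}u_j^2\le\frac{m\chi^m}{1-\chi^m}\to0 .
$$

Hence $\varepsilon\to1$.

Above the threshold, the polynomial $z^mf(1/z)$ is bounded by one on the unit disc and vanishes to order at least $k$ at $\alpha$. It is therefore bounded there by $|\varphi|^k$, so

$$
|f(z)|\le|z|^m|\varphi(1/z)|^k\qquad(|z|\ge1).
$$

By (9), $\log|\varphi(1/z)|/\log|1/z|\to(\rho+1)/(\rho-1)$ as $z\to1$ with $|z|>1$. Thus there are $c>0$ and a fixed open disc $O$ about $1$ such that, for large $m$, $|f(z)|\le|z|^{-cm}$ on $O\cap\{|z|>1\}$. The polynomials $f$ are then bounded by one on the connected domain $O\cup\{|z|<1\}$ and tend to zero on an open subset of it. Vitali's convergence theorem gives $\varepsilon=f(0)\to0$. ∎

*Proof of Corollary 1.* (a) For large $p$, the design $\mathcal D_k$ fits the budget. In Theorem 2(b), $\Xi=O(\sqrt{K/p^k})\to0$.

In (b) and (c), we may restrict the class to any depth $m+1$.

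(b) Take $k=\lfloor c_0p^{1/4}\rfloor$ and $m=10k^2$, with $c_0$ small enough that $\sqrt w\ge4em/k$. Theorem 3(b) gives $\mathcal E_k\ge2/5$. Since $\gamma=1/2$ and $\binom ms\le(em/k)^s$ for $s\ge k$, we have $\Xi\le4\sqrt K\,2^{-k}$. This tends to zero when $K\le2^k$.

(c) Fix $0<\kappa<(\rho-1)/(\rho+1)$ and an integer $w_0$ with $(2\rho/\gamma)w_0^{-\kappa/2}\le e^{-1}$. Take $m=\lfloor(p-2)/w_0\rfloor$ and $k=\lceil\kappa m\rceil$. Then $\mathcal E_k\to\rho$ by Theorem 3(c), and $\Xi\le(\rho/\gamma)\sqrt K\,e^{-m}$. This tends to zero when $K\le e^m$. ∎
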